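# General *M*-Estimation by Averaging the Midpoint Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Bai and Wu (1997), the uniform quadratic approximation of a sum of random convex dispersion functions. The assumptions are theirs, with the remainder conditions read uniformly in the indices, as their proof also requires. The passage from pointwise to uniform approximation is made by averaging the midpoint inequality over a ball. It needs no subsequence, grid or convergence theorem for convex functions, and it gives convergence in mean with an explicit bound. For nondegenerate curvature, consistency and the linear representation of the estimate follow when the normalized score is bounded in probability, and the limit laws follow when it is asymptotically normal. The results extend to local minimizers of differences of convex functions.

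*Key words and phrases:* *M*-estimation, convexity lemma, quadratic approximation, asymptotic normality.

## 1. INTRODUCTION

Convexity allows an asymptotic theory of *M*-estimation with very little smoothness; see Pollard (1991), Bai, Rao and Wu (1992), and Hjort and Pollard (1993). Bai and Wu (1997) developed such a theory for observations that may be dependent, each with its own dispersion function.

In their model, $y_1,y_2,\dots$ are random vectors, the parameter ranges over an open convex set $\Omega\subset R^p$, and the estimate $\hat\beta$ minimizes

$$\sum_{i=1}^n\rho_i(y_i,\beta).\tag{1.1}$$

Write $\psi_i$ for a gradient or subgradient of $\rho_i$ in $\beta$. The true value $\beta_0\in\Omega$ is characterized by

$$\mathrm E\,\psi_i(y_i,\beta_0+b)=G_ib+\eta_i(b),\qquad \eta_i(b)=o(Q_ib)\quad\text{as }b\to0,\tag{1.2}$$

where $G_i$ and $Q_i$ are symmetric and nonnegative definite. Their main result, Theorem 2.1, says that (1.1) is uniformly close to a quadratic on suitably scaled neighborhoods of $\beta_0$. Their other limit theorems are derived from it.

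At a single point, the approximation is a computation of a mean and a variance. The difficulty is uniformity, which is usually obtained from the *convexity lemma*: pointwise convergence in probability of convex functions is uniform on compact sets. There are two standard proofs of that lemma. The first extracts a diagonal subsequence converging almost surely on a dense set, and then invokes Theorem 10.8 of Rockafellar (1970). It appears in Andersen and Gill (1982) and recently in Brunel (2025), who also gives a version for convergence in mean. Bai and Wu follow this route, with one more extraction to make the quadratics converge. The second proof, due to Pollard (1991, Section 6), covers the compact set by small cubes, interpolates between vertices for an upper bound, and extrapolates from vertices for a lower bound. Combined with the argument of Hjort and Pollard (1993), it is the simplest earlier route known to us.

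We use instead the midpoint inequality alone. It bounds the approximation error at $x$ by the errors at $x-u$, $x+u$ and $x+2u$, plus a term of order $|u|^2$. Averaging over $u$ bounds the supremum of the error by its integral, and the expectation of an integral involves only one point at a time. No geometric construction is needed, and the quadratics need not converge. The same few lines prove the whole convexity lemma (Section 4.1), so the saving is not due to special features of the model.

The analytic idea is classical. The supremum of the modulus of a convex function on a ball is controlled by its mean on a larger ball (Evans and Gariepy, 2015, Theorem 6.7). Lemma 2.2 below is a variant for functions that are convex up to a quadratic, and is proved directly. A related one-dimensional principle, that a concave function far from a smooth one at a point stays far from it on an interval, is used by Dümbgen, Freitag and Jongbloed (2004). Our contribution is to use such an estimate, together with Fubini's theorem, in place of the convexity lemma.

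Three points in the original statements need attention. First, the remainder in (1.2) must be uniform in $i$. Second, the results on $\hat\beta$ need the normalized score to be bounded in probability. This is automatic under Assumption (A3) below, and also for the normalization that Bai and Wu recommend. Third, the sign in their formula (2.8) must be reversed. Without these provisions the corresponding statements are false.

Section 2 proves the main theorem and its consequences, numbered as in Bai and Wu (1997). Section 3 treats differences of convex functions. Section 4 contains the convexity lemma and examples for the three points just mentioned.

## 2. ASYMPTOTICS FOR CONVEX DISPERSIONS

Throughout this section, $\rho_i(y_i,\cdot)$ is finite and convex on $\Omega$, and $\psi_i$ is a measurable choice of subgradient satisfying (1.2). Put

$$T_i(b)=\rho_i(y_i,\beta_0+b)-\rho_i(y_i,\beta_0)-b'\psi_i(y_i,\beta_0),$$

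$$\Delta_i(b)=\psi_i(y_i,\beta_0+b)-\psi_i(y_i,\beta_0).$$

Thus $T_i$ is convex with subgradient $\Delta_i$. Let $\Delta$, $G$, $\bar Q$ and $\Psi$ be the sums over $i\le n$ of $\Delta_i$, $G_i$, $Q_i$ and $\psi_i(y_i,\beta_0)$. Dependence on $n$ is usually suppressed. Matrices are ordered as quadratic forms, and $B_\mu=\{x\in R^p:|x|\le\mu\}$.

The assumptions are as follows.

**(A1)** The matrices $Q=Q(n)$ are positive definite, $Q^{-1}\to0$, and for constants $0\le a_1<a_2<\infty$,
$$a_1Q\le G\le a_2Q,\qquad \bar Q\le a_2Q.$$

*Remark.* Bai and Wu also bound $\bar Q$ from below. We do not need this.

**(A2)** $\operatorname{Cov}(T_i(b),T_j(b))=v_{ij}(b)\,b'(Q_i+Q_j)b$, where $\max_{i\le n}\sum_{j\le n}|v_{ij}(b)|\to0$ as $b\to0$, uniformly in $n$.

*Remark.* Setting $v_{ij}(b)=0$ when $b'(Q_i+Q_j)b=0$, we may assume $v_{ij}=v_{ji}$.

The uniformity in (1.2) and (A2) has the following meaning. There is a nondecreasing function $\varepsilon(\delta)$, independent of $i$ and $n$ and tending to $0$ as $\delta\downarrow0$, such that on a fixed neighborhood of $0$ the row sums in (A2) are at most $\varepsilon(|b|)$, $\eta_i(0)=0$, and one of the bounds

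$$\text{(a)}\quad|b'\eta_i(b)|\le\varepsilon(|b|)\,b'Q_ib,\qquad\qquad\text{(b)}\quad|\eta_i(b)|\le\varepsilon(|b|)\,|Q_ib|\tag{2.1}$$

holds throughout. The vector symbol $o(Q_ib)$ can be read in either way, and we allow both.

**(A3)** The normalized score $Z=Q^{-1/2}\Psi$ converges in distribution to $N(0,I_p)$.

*Remark.* The weaker condition $Z=O_p(1)$ holds whenever $Q=\mathrm E\Psi\Psi'$, the choice recommended by Bai and Wu, because then $\mathrm E|Z|^2=p$.

**THEOREM 2.1.** *If* (A1) *and* (A2) *hold, then for every $\mu>0$,*

$$R(\mu):=\sup_{|Q^{1/2}b|\le\mu}\left|\sum_{i=1}^nT_i(b)-\tfrac12b'Gb\right|\to0\tag{2.2}$$

*in mean, and hence in probability.*

The proof uses two lemmas. The first is the computation of the mean, corresponding to Lemma 2.1 of Bai and Wu. The second replaces the convexity lemma.

**LEMMA 2.1.** *For all $i$ and all $b$ in a fixed ball about $0$,*
$$|\mathrm ET_i(b)-\tfrac12b'G_ib|\le\sqrt p\,\varepsilon(|b|)\,b'Q_ib.$$

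*Proof.* Since $0\le T_i(b)\le b'\Delta_i(b)$, the convex function $\mathrm ET_i$ is finite near $0$. Taking expectations in the subgradient inequality shows that $G_ib+\eta_i(b)$ is a subgradient of it at $b$. Along a segment, a convex function is the integral of any choice of its subgradients. Therefore

$$\mathrm ET_i(b)-\tfrac12b'G_ib=\int\eta_i(c)'\,dc$$

along every polygonal path from $0$ to $b$ in $B_{|b|}$. Under (2.1a), the straight path gives the result.

Under (2.1b), take orthonormal coordinates in which $Q_i$ is diagonal with entries $\lambda_1\le\dots\le\lambda_p$. Move the coordinates from $0$ to $b_1,\dots,b_p$ one at a time, in that order. The $k$th segment has length $|b_k|$, and on it $|Q_ic|^2\le\lambda_k\,b'Q_ib$. The result follows because $\sum_k\lambda_k^{1/2}|b_k|\le(p\,b'Q_ib)^{1/2}$. ∎

**LEMMA 2.2.** *Let $a\ge0$, and let $r$ be a continuous function on $B_{\mu+2}$ such that $r(x)+\frac12a|x|^2$ is convex. Then, for $0<h\le1$,*

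$$\sup_{B_\mu}|r|\le ah^2+\frac4{\operatorname{vol}B_h}\int_{B_{\mu+2}}|r(x)|\,dx.\tag{2.3}$$

*Proof.* Let $x\in B_\mu$ and $u\in B_h$. The midpoint inequality gives

$$2r(c)\le r(c-u)+r(c+u)+ah^2.\tag{2.4}$$

With $c=x$ this bounds $r(x)$ from above, and with $c=x+u$ it bounds $r(x)$ from below. Hence

$$|r(x)|\le ah^2+|r(x-u)|+2|r(x+u)|+|r(x+2u)|.\tag{2.5}$$

Average over $u\in B_h$. Each absolute value on the right becomes the mean of $|r|$ over a ball of radius $h$ or $2h$ contained in $B_{\mu+2}$, and (2.3) follows. ∎

*Proof of Theorem 2.1.* Put $x=Q^{1/2}b$, $A=Q^{-1/2}GQ^{-1/2}$ and

$$r(x)=\sum_{i=1}^nT_i(Q^{-1/2}x)-\tfrac12x'Ax.$$

Then $R(\mu)=\sup_{B_\mu}|r|$, and $r(x)+\frac12a_2|x|^2$ is convex because $A\le a_2I$.

Let $m=\mu+2$. For $x\in B_m$ we have $\sum_ib'Q_ib\le a_2m^2$ and $|b|\le m\|Q^{-1/2}\|\to0$. In particular, for large $n$, $r$ is defined and continuous on $B_m$, and so is jointly measurable. Put $\varepsilon_n=a_2m^2\varepsilon(m\|Q^{-1/2}\|)$, which tends to $0$. By Lemma 2.1 and (A2), for all $x\in B_m$,

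$$|\mathrm Er(x)|\le\sqrt p\,\varepsilon_n,\qquad\operatorname{Var}r(x)=2\sum_ib'Q_ib\sum_jv_{ij}(b)\le2\varepsilon_n.$$

Taking expectations in (2.3) and using Fubini's theorem, we get

$$\mathrm ER(\mu)\le a_2h^2+4(m/h)^p\left(\sqrt p\,\varepsilon_n+\sqrt{2\varepsilon_n}\right).\tag{2.6}$$

Let $n\to\infty$ and then $h\to0$. ∎

*Remark.* Optimizing over $h$ in (2.6) gives $\mathrm ER(\mu)=O(\varepsilon_n^{1/(p+2)})$.

We turn to the consequences. Here $\hat\beta$ is any measurable choice of minimizer of (1.1), defined arbitrarily when there is none.

**THEOREM 2.2.** *Assume* (A1) *with $a_1>0$,* (A2)*, and $Z=O_p(1)$. Then* (1.1) *has a minimizer with probability tending to one, and $\hat\beta\to\beta_0$ in probability.*

**THEOREM 2.3.** *If* (A1) *and* (A2) *hold, then for every $\mu>0$,*

$$\sup_{|Q^{1/2}b|\le\mu}|Q^{-1/2}(\Delta(b)-Gb)|\to0\quad\text{in probability.}\tag{2.7}$$

*Proof.* We use the usual comparison of a subgradient with a difference quotient. Let $x=Q^{1/2}b\in B_\mu$ and $d=Q^{-1/2}(\Delta(b)-Gb)$. The vector $Ax+d$ is a subgradient of $r(x)+\frac12x'Ax$ at $x$. So, for $|u|=h\le1$,

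$$u'd\le r(x+u)-r(x)+\tfrac12u'Au\le2R(\mu+1)+\tfrac12a_2h^2.$$

Thus the supremum in (2.7) is at most $2R(\mu+1)/h+a_2h/2$. Let $n\to\infty$ and then $h\to0$. ∎

**THEOREM 2.4.** *With the hypotheses of Theorem 2.2, put $\bar\beta=\beta_0-G^{-1}\Psi$. Then*

$$Q^{1/2}(\hat\beta-\bar\beta)\to0\quad\text{in probability,}\tag{2.8}$$

*and in particular $\hat\beta=\bar\beta+o_p(\|Q^{-1/2}\|)$. If* (A3) *holds, then also*

$$Q^{-1/2}G(\hat\beta-\beta_0)\to N(0,I_p)\quad\text{in distribution.}\tag{2.9}$$

In the variable $x=Q^{1/2}(\beta-\beta_0)$, the criterion (1.1) minus its value at $\beta_0$ is

$$L(x)=\ell(x)+r(x),\qquad\text{where }\ \ell(x)=Z'x+\tfrac12x'Ax.$$

We compare the minimizers of $L$ and $\ell$ by a version of Lemma 2 of Hjort and Pollard (1993). It is stated on a subspace so that it also serves for testing.

**LEMMA 2.3.** *Suppose that $A\ge a_1I$ with $a_1>0$, and that $L$ is defined and continuous on $B_\mu$. Let $z$ minimize $\ell$ on a linear subspace $V$. On the event*

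$$F_n(\mu)=\{|Z|\le a_1(\mu-1),\ 4R(\mu)<a_1\},$$

*every minimizer $\hat x$ of $L$ on $V\cap B_\mu$ satisfies*

$$|\hat x-z|^2\le4R(\mu)/a_1,\qquad|\hat x|<\mu,\qquad|L(\hat x)-\ell(z)|\le R(\mu).\tag{2.10}$$

*If $L$ is convex, these points are exactly the minimizers of $L$ over the part of $V$ in its domain.*

*Proof.* The vector $Z+Az$ is orthogonal to $V$. Hence $z'Az=-Z'z$, so that $|z|\le|Z|/a_1\le\mu-1$. Also $\ell(x)-\ell(z)=\frac12(x-z)'A(x-z)$ for $x\in V$. Therefore

$$0\ge L(\hat x)-L(z)\ge\tfrac12a_1|\hat x-z|^2-2R(\mu).$$

This gives the first inequality in (2.10), and the second follows since $|\hat x-z|<1$. The third holds because $L(\hat x)$ and $\ell(z)$ are the minima on $V\cap B_\mu$ of two functions differing by at most $R(\mu)$.

If $L$ is convex, the local minimizer $\hat x$ on $V$ is global. A further minimizer outside $B_\mu$ would be joined to $\hat x$ by a segment of minimizers. One of these would have norm $\mu$, contrary to (2.10). ∎

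*Proof of Theorems 2.2 and 2.4.* By Theorem 2.1 and $Z=O_p(1)$, we have $\liminf_nP(F_n(\mu))\to1$ as $\mu\to\infty$. Since $V\cap B_\mu$ is compact, Lemma 2.3 shows, for any sequence of subspaces $V$, that $L$ has a minimizer $\hat x$ on $V$ with probability tending to one. It also shows that

$$\hat x=z+o_p(1),\qquad L(\hat x)=\ell(z)+o_p(1).\tag{2.11}$$

For $V=R^p$ we have $z=-A^{-1}Z=Q^{1/2}(\bar\beta-\beta_0)$, which gives (2.8). Consistency follows from $\hat x=O_p(1)$ and $Q^{-1}\to0$. Finally, $Q^{-1/2}G(\hat\beta-\beta_0)=A\hat x=-Z+o_p(1)$, which gives (2.9). ∎

Next let $H$ be a $p\times q$ matrix of rank $q$, and let $\tilde\beta$ minimize (1.1) subject to $H'\beta=\xi_0$.

**THEOREM 2.5.** *Assume* (A1) *with $a_1>0$,* (A2)*,* (A3)*, and $H'\beta_0=\xi_0$. Put $K=G^{-1}H(H'G^{-1}H)^{-1/2}$. Then*

$$\sum_{i=1}^n[\rho_i(y_i,\tilde\beta)-\rho_i(y_i,\hat\beta)]=\tfrac12|K'\Psi|^2+o_p(1),\tag{2.12}$$

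$$(H'\hat\beta-\xi_0)'(H'G^{-1}QG^{-1}H)^{-1}(H'\hat\beta-\xi_0)\to\chi_q^2\quad\text{in distribution.}\tag{2.13}$$

*Proof.* The constraint defines the subspace $V=\{x:H'Q^{-1/2}x=0\}$. By (2.11), the left side of (2.12) equals $\min_V\ell-\min_{R^p}\ell+o_p(1)$.

Put $t=A^{1/2}x$, $w=A^{-1/2}Z$ and $M=A^{-1/2}Q^{-1/2}H$. Then $\ell=\frac12|t+w|^2-\frac12|w|^2$, and the constraint is $M't=0$. The difference of the two minima is therefore $\frac12w'M(M'M)^{-1}M'w$. Since $M'M=H'G^{-1}H$ and $M'w=H'G^{-1}\Psi$, this proves (2.12).

Let $U$ be the left side of (2.9) and $C=Q^{1/2}G^{-1}H$. The statistic in (2.13) is $|P_nU|^2$, where $P_n=C(C'C)^{-1}C'$ is a nonrandom orthogonal projection of rank $q$. Such projections form a compact set. Along any subsequence on which $P_n$ converges, (2.9) gives the limit law $\chi_q^2$. This proves (2.13). ∎

## 3. EXTENSION TO NON-CONVEX DISPERSIONS

Now let $\rho_i=\rho_{i1}-\rho_{i2}$, where both parts are convex in $\beta$. Suppose that their subgradients $\psi_{i1},\psi_{i2}$ satisfy (1.2) in the sense of (2.1), with nonnegative definite matrices $G_{i1},G_{i2}$ and with common $\beta_0$ and $Q_i$. Put $\psi_i=\psi_{i1}-\psi_{i2}$, $G^{(j)}=\sum_{i\le n}G_{ij}$ and $G=G^{(1)}-G^{(2)}$. The remaining notation is unchanged. The assumptions become:

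**(B1)** (A1) holds with $a_1>0$, and $G^{(2)}\le a_2Q$.

**(B2)** Each of the families $\{\rho_{i1}\}$ and $\{\rho_{i2}\}$ satisfies (A2).

**(B3)** (A3) holds.

Without convexity, these local assumptions do not control global minimizers. Following Bai and Wu, we therefore work locally. Call $\hat\beta$ a *local estimate* if $Q^{1/2}(\hat\beta-\beta_0)=O_p(1)$ and, for some constants $\delta_n\to\infty$, it minimizes (1.1) on $\{|Q^{1/2}(\beta-\beta_0)|\le\delta_n\}$ for all large $n$. Define $\tilde\beta$ in the same way under the constraint $H'\beta=\xi_0$. The next statement covers their Theorems 3.2–3.5 and their extension of Theorem 2.5.

**THEOREM 3.1.** *Assume* (B1) *and* (B2).

(i) *The conclusions* (2.2) *and* (2.7) *hold.*

(ii) *If $Z=O_p(1)$, then local estimates exist, and each is consistent and satisfies* (2.8).

(iii) *If* (B3) *holds, local estimates satisfy* (2.9)*, and also* (2.12) *and* (2.13) *when $H'\beta_0=\xi_0$.*

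*Proof.* We have $0\le G^{(j)}\le2a_2Q$ for $j=1,2$. So Theorems 2.1 and 2.3 apply to each convex part, and (i) follows by subtraction.

Suppose that $Z=O_p(1)$. Choose $\delta_n\to\infty$ so slowly that $L$ is defined on $B_{\delta_n}$ and $\mathrm ER(\delta_n)\to0$. Then $P(F_n(\delta_n))\to1$. The bounds (2.10) do not require convexity. They show that, with probability tending to one, the minimizers of $L$ on $V\cap B_{\delta_n}$ lie in the open ball and within distance $1$ of $z=O_p(1)$. Hence local estimates exist.

Let $\hat x$ correspond to any local estimate. For fixed $\mu$ and large $n$, it minimizes $L$ on $V\cap B_\mu$ whenever $|\hat x|\le\mu$. Since $\hat x=O_p(1)$, (2.10) again gives (2.11). The remaining assertions were deduced from (2.11) in Section 2 with no further use of convexity. ∎

## 4. SOME EXAMPLES

### 4.1. *The convexity lemma.*

The averaging argument does not depend on moments. Let $\phi(t)=\min(|t|,1)$, which is nondecreasing and subadditive on $[0,\infty)$. Then (2.5), and hence (2.3), remains true with $\phi(r)$ in place of $|r|$. By bounded convergence, (A1) and the convergence $r(x)\to0$ in probability at each fixed $x$ already imply $R(\mu)\to0$ in probability.

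The limit need not be quadratic either. Let $f_n$ be random convex functions on an open convex set $O\subset R^p$, converging in probability at each point to a finite nonrandom function $f$. Then $f$ is convex, and so continuous. Given a compact set $S\subset O$, take a compact neighborhood $S_1\subset O$ of $S$, and let $\omega$ be the modulus of continuity of $f$ on $S_1$. The function $r=f_n-f$ satisfies (2.4) on $S_1$ with $2\omega(h)$ in place of $ah^2$. Thus, for small $h$,

$$\mathrm E\,\phi\Big(\sup_S|f_n-f|\Big)\le2\omega(h)+\frac4{\operatorname{vol}B_h}\int_{S_1}\mathrm E\,\phi(f_n(x)-f(x))\,dx.$$

The integral tends to $0$ by bounded convergence. Letting $h\to0$ proves that $\sup_S|f_n-f|\to0$ in probability.

### 4.2. *Remainders that are not uniform.*

Take $p=1$, $\beta_0=0$, and independent standard normal $y_i$. Let $\rho_i(y_i,\beta)=g_i(\beta)-y_i\beta$, where $g_i(0)=0$ and $g_i'(\beta)$ is $\beta$ truncated at $\pm2^{-i}$. With $G_i=Q_i=1$, each $\eta_i$ vanishes near $0$, so (1.2) holds for each $i$ separately. Assumptions (A1)–(A3) hold with $Q=n$ and $v_{ij}=0$. However,

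$$0\le\sum_{i=1}^nT_i(x/\sqrt n)\le|x|/\sqrt n,$$

so $r(x)\to-x^2/2$ and (2.2) fails. Some uniformity in $i$ is therefore indispensable.

### 4.3. *An unbounded normalized score.*

Take $p=1$ and $\beta_0=0$. Let every $y_i$ equal one variable $y$, which takes the values $\pm2$ with equal probabilities, and let

$$\rho_i(y_i,\beta)=\tfrac12\beta^2+\tfrac14\beta^4-y\beta.$$

Then (1.2), (A1) and (A2) hold uniformly, with $G_i=Q_i=1$, $Q=n$, $\eta_i(b)=b^3$ and $v_{ij}=0$. But $\hat\beta=y/2$ and $G^{-1}\Psi=-y$ for all $n$. Consistency fails, and so does the linear representation, with either sign. Here $Z=-\sqrt n\,y$, so the condition $Z=O_p(1)$ cannot be omitted from Theorems 2.2 and 2.4.

### 4.4. *The sample mean.*

For independent $N(\beta_0,1)$ observations and $\rho_i(y_i,\beta)=\frac12(y_i-\beta)^2$, we have $G=n$ and $\Psi=-n(\bar y-\beta_0)$. Hence $\hat\beta=\bar y=\beta_0-G^{-1}\Psi$ exactly, which confirms the sign in Theorem 2.4.
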